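# Minimax rates for covariate-driven Poisson processes with many events per pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far additional events can replace additional point patterns when a Poisson intensity depends on covariates. Each of $n$ random covariate vectors in $[0,1]^d$ is observed with a point pattern of exposure $m$, and the loss is the squared Hellinger distance averaged over the covariates. For compositional intensities, we obtain a risk bound governed by the component dimensions, which is optimal up to logarithmic factors until it reaches $1/n$. Below this level, the full covariate dimension can reappear. If the square root of the intensity is a $\beta$-smooth function of $t<d$ unknown, sufficiently smooth indices, the minimax risk is, up to logarithmic factors and uniformly in $m$,
$$
(nm)^{-2\beta/(2\beta+t)}+n^{-2\beta/t}+n^{-1-(2\beta-t+1)/d}.
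$$
A sieve maximum likelihood estimator attains this rate. The proof rests on a sharp lower bound for the image of Lebesgue measure under a smooth map, with no rank condition on its derivative. Sequential choice of the covariates does not remove the dependence on $d$.

## 1 Introduction

Experiments that record point patterns often return to the same conditions many times. In the visual recordings analyzed by Yara and Terada (2026), for example, 3,024 presentations cover only 243 distinct stimuli. Repeating a stimulus produces more spikes but no new covariate value. It is therefore natural to ask how many distinct conditions are needed to predict the response to a new one.

We consider $n$ independent covariate vectors, each observed with exposure $m$. Yara and Terada (2026) treat fixed exposure and obtain rates that depend on the component dimensions of a compositional intensity, as in the regression theory of Schmidt-Hieber (2020). We determine when $n$ can be replaced by $nm$ in such rates and what limits the accuracy when it cannot.

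Several related problems have been studied. Sart (2015) evaluates the Hellinger loss at the observed covariates, so that prediction at new values does not enter. Phase transitions for repeated measurements appear in Cai and Yuan (2011) and Yan, Yao and Zhou (2025), where a term $1/n$ arises from random subject effects. Our model has no such effects. Noiseless recovery from random points is understood for Hölder and Sobolev classes (Kohler and Krzyżak, 2013; Krieg, Novak and Sonnleitner, 2022). For ridge functions in the uniform norm, Mayer, Ullrich and Vybíral (2015) show that sampling can be much harder than entropy suggests, by hiding a function in a small cap. Our dimension-dependent lower bounds adapt this idea.

The main difficulty is the matching upper bound. General comparisons of empirical and population losses, such as those in Rakhlin, Sridharan and Tsybakov (2017), have remainders of order at least $1/n$. To go below this level, we must control how thinly an arbitrary smooth index can spread the covariate distribution. We show that, up to constants, no sufficiently smooth map does worse than a particular linear one. This gives a sampling inequality that holds uniformly over unknown nonlinear indices, and hence the rate in the abstract. To our knowledge, this rate is new even for noiseless observations.

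## 2 Model and maximum likelihood estimation

### 2.1 Poisson process with covariates and exposure

We observe independent pairs $(Z_i,X_i)$, $i=1,\dots,n$, with $Z_i\sim P$ and
$$
X_i\mid Z_i=z\sim\mathrm{PP}\{mS_0(x\mid z)\,dx\},\qquad x\in[0,1]^{d_x}. \tag{1}
$$
The distribution $P$ has a density on $[0,1]^d$, $d\ge1$, bounded above and below by positive constants. The exposure $m\ge1$ is known. An integer $m$ corresponds to superposing $m$ presentations of each condition. We also allow $m=\infty$, meaning that the functions $S_0(\cdot\mid Z_i)$ are observed exactly.

Let $P_n$ be the empirical distribution of the covariates, and put
$$
H_z^2(S,S_0)=\frac12\int\bigl\{\sqrt{S(x\mid z)}-\sqrt{S_0(x\mid z)}\bigr\}^2dx .
$$
Write $\widetilde H^2$ and $H_n^2$ for its averages under $P$ and $P_n$. The minimax risk over a class $\mathcal S$ is
$$
R_{n,m}(\mathcal S)=\inf_{\widehat S}\sup_{S_0\in\mathcal S}\mathbb E\,\widetilde H^2(\widehat S,S_0).
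$$
Throughout, $n$ is sufficiently large and $|E|$ is the Lebesgue measure of $E$. Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $m$, or $S_0$.

### 2.2 Intensity classes

Let $\mathcal G$ be the class of nonnegative functions $f=g_q\circ\cdots\circ g_0$, where $g_i$ is defined on $[0,1]^{d^{(i)}}$ and $d^{(0)}=d_x+d$. Each component of $g_i$ depends on at most $t_i$ coordinates and lies in a Hölder ball of smoothness $\beta_i$ and radius $K$. We assume that $K$ is sufficiently large, that $t_i\le\min\{d^{(0)},\dots,d^{(i)}\}$, and that $\beta_i\ge1$ for $i<q$. Define
$$
\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad
\tau=\max_i\frac{t_i}{\beta_i^*},\qquad
\tau_z=\max_i\frac{t_i\wedge d}{\beta_i^*}.
$$

For $a\in\{1,2\}$, put $\mathcal S_a=\{f^a:f\in\mathcal G\}$. The class $\mathcal S_1$ is that of Yara and Terada (2026) with no condition near zero. The class $\mathcal S_2$ places the structure on the square root, as in Sart (2015), and also permits zeros. After enlarging $K$, it contains all members of $\mathcal S_1$ that exceed a fixed positive constant. We use repeatedly that
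$$
(u^{a/2}-v^{a/2})^2\le|u-v|^a,\qquad u,v\ge0, \tag{2}
$$
with equality for $a=2$.

The *smooth index model* is the two-layer case
$$
f=g\circ G,\qquad G:[0,1]^{d_x+d}\to[0,1]^t. \tag{3}
$$
Here $g$ has smoothness $\beta>0$. The components of $G$ may depend on all inputs and have smoothness $\gamma\ge(3d^2+d_x)(\beta\vee1)$. Both $g$ and $G$ are unknown, and $\tau=t/\beta$. Put
$$
s=t\wedge d,\qquad
\kappa_a=\min\Bigl\{\frac{a\beta}{s},\ 1+\frac{a\beta-s+1}{d}\Bigr\}. \tag{4}
$$

### 2.3 The estimator

A Hölder ball has uniform $\eta$-entropy $O(\eta^{-t_i/\beta_i})$. An error $\eta$ in layer $i$ changes the composition by $O(\eta^{\beta_i^*/\beta_i})$. Hence $\mathcal G$ contains a uniform $\xi$-net $\mathcal F_\xi$ with $\log\#\mathcal F_\xi\lesssim\xi^{-\tau}$.

For $m<\infty$, take $\xi=(nm)^{-1/(a+\tau)}$ and define
$$
\ell(S)=\sum_{i=1}^n\Bigl\{-\sum_{x\in X_i}\log S(x\mid Z_i)+m\int S(x\mid Z_i)\,dx\Bigr\},
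$$
$$
\widehat f\in\arg\min_{f\in\mathcal F_\xi}\ell\{(f+\xi)^a\},\qquad \widehat S=\widehat f^{\,a}. \tag{5}
$$
The shift by $\xi$ plays the role of the lower truncation in Yara and Terada (2026). Write $S_0=f_0^a$. For $m=\infty$, take $\xi=e^{-n}$ and let $\widehat f$ be the first element of $\mathcal F_\xi$ within $\xi$ of $f_0$ on all observed sections.

**Lemma 1 (Loss at the observed covariates).** *For $m<\infty$, $\mathbb E H_n^2(\widehat S,S_0)\lesssim(nm)^{-a/(a+\tau)}$.*

*Proof.* We use the affinity argument of Barron and Cover (1991), conditionally on the covariates. Let $L_f$ be the likelihood ratio of $S_f=(f+\xi)^a$ to $S_0$. Then $\mathbb E\sqrt{L_f}=\exp\{-nmH_n^2(S_f,S_0)\}$. Summing over the net and applying Jensen's inequality gives, for any fixed $f^*\in\mathcal F_\xi$,
$$
nm\,\mathbb EH_n^2(S_{\widehat f},S_0)
\le\log\#\mathcal F_\xi-\tfrac12\mathbb E\log L_{\widehat f}
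\le\log\#\mathcal F_\xi-\tfrac12\mathbb E\log L_{f^*}.
$$
Choose $\|f^*-f_0\|_\infty\le\xi$, so that $S_{f^*}\ge S_0$. For $v\ge u\ge0$, we have $u\log(u/v)+v-u\le2(\sqrt v-\sqrt u)^2$. By (2), the last term is therefore at most $nm(2\xi)^a$. Finally, $H_n^2(S_{\widehat f},\widehat S)\le\xi^a$. ∎

## 3 The distribution of a smooth index

An index $G(Z)$ can have a small density even when $Z$ is uniform. The following theorem bounds the region where this happens.

**Theorem 1 (Lower bound for the image measure).** *Let $1\le t<d$, and suppose that $G:[0,1]^d\to\mathbb R^t$ and its partial derivatives through order $4d$ are continuous and bounded by $K$. For every $0<\delta\le1$, there is a union $\mathcal B_\delta$ of at most $C\delta^{1-t}$ cubes of side $\delta$ such that*
$$
|G^{-1}(E)|\ge c\,\delta^{d-t}|E| \tag{6}
$$
*for every $y\in G([0,1]^d)\setminus\mathcal B_\delta$ and every Borel set $E\subset y+[-\delta,\delta]^t$. The constants depend only on $d$ and $K$.*

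Since $|\mathcal B_\delta|\le C\delta$, taking $\delta$ to be a small multiple of $|E|$ gives
$$
|G^{-1}(E)|\gtrsim|E|^{d-t+1}\qquad\text{for every Borel set }E\subset G([0,1]^d).
$$
The exponent is attained by the sets $E=[0,1]^{t-1}\times[0,\delta]$ and the linear map
$$
G(z)=\Bigl(z_1,\dots,z_{t-1},\frac{z_t+\cdots+z_d}{d-t+1}\Bigr). \tag{7}
$$

The proof uses a quantitative form of the stable values of dimension theory. For a map $G$ on a set $D$, call $y$ *$\delta$-stable* if there is a continuous $\sigma:[-1,1]^t\to D$ such that
$$
\pm\{G_j(\sigma(w))-y_j\}\ge2\delta\quad\text{whenever }w_j=\pm1,\qquad j=1,\dots,t.
$$
Theorem 1 follows from the next two lemmas.

**Lemma 2.** *Let $D\subset\mathbb R^d$ be a cube of side at least $\delta$, and let $G:D\to\mathbb R^t$ be $L$-Lipschitz, with $L\ge1$. If $y$ is $\delta$-stable, then (6) holds for all Borel $E\subset y+[-\delta,\delta]^t$, with $c=c(d,L)$.*

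*Proof.* We use the grid deformation of Federer and Fleming (1960). Put $\theta=\delta/(3L\sqrt d)$ and translate $\theta\mathbb Z^d$ uniformly at random. The lattice points in $D$ span a box divided into lattice cubes. Let $\Gamma$ be the union of their $t$-dimensional faces.

Project $\sigma$ onto this box and approximate it, within $\theta\sqrt d$, by a Lipschitz map into the box. Its image is compact and has finite $t$-dimensional Hausdorff measure $\mathcal H^t$. We can therefore push it out of the open faces of dimensions $d,d-1,\dots,t+1$ in turn, by radial projection from a point that it misses in each face. These projections preserve both properties and keep each point in its closed lattice cube.

The result is a continuous map $\sigma'$ into $\Gamma$ with $|\sigma'-\sigma|\le3\theta\sqrt d=\delta/L$. By the Poincaré–Miranda theorem, the image of $G\circ\sigma'$ contains $y+[-\delta,\delta]^t$. Thus
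$$
|E|\le L^t\,\mathcal H^t\{\Gamma\cap G^{-1}(E)\}.
$$
By Fubini's theorem, the expectation of the right side is at most $L^t\binom dt\theta^{t-d}|G^{-1}(E)|$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, the values of $G$ that are not $\delta$-stable can be covered by $C\delta^{1-t}$ cubes of side $\delta$.*

*Proof.* If $t=1$, the image is an interval, and every value at distance at least $2\delta$ from its endpoints is $\delta$-stable. Let $t\ge2$.

Compose $G$ with $z\mapsto(\sin^2\pi z_j)_{j\le d}$. This gives a periodic map on $\mathbb R^d$ with the same image, and its stable values are stable for the original map. We may thus assume that $G$ is periodic. Let $J(z)$ be the largest absolute $(t-1)\times(t-1)$ minor of $DG(z)$. After rescaling, we may also assume that $J\le1$ and that $\delta$ is small.

*Step 1: reduction to critical values.* Suppose that $y=G(z_0)$ and that $y+[-2\delta,2\delta]^t$ contains no critical value. By periodicity, the right inverse $DG^+=DG^\top(DG\,DG^\top)^{-1}$ is bounded and continuously differentiable near the preimage of this cube. For $w\in[-1,1]^t$, solve $\dot\zeta=2\delta\,DG(\zeta)^+w$ from $z_0$ up to time one. The endpoint $\sigma(w)$ is continuous in $w$ and satisfies $G(\sigma(w))=y+2\delta w$. Hence $y$ is $\delta$-stable.

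A value that is not $\delta$-stable is therefore within $2\delta$, in the maximum norm, of a critical value. That critical value cannot be $2\delta$-stable. It suffices to cover the critical values that are not $2\delta$-stable.

*Step 2: small minors.* We use the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 9). Let $\Phi$ map a fixed ball of $\mathbb R^d$ to $\mathbb R^l$, $l\le d$, with bounded $C^{4d}$ norm. Consider the set on which the ordered singular values of $D\Phi$ are at most $\lambda_1\ge\cdots\ge\lambda_l\ge0$. For $\eta\le1$, its image is covered by
$$
C\sum_{i=0}^l\lambda_1\cdots\lambda_i\,\eta^{-i-(d-i)/(4d)} \tag{8}
$$
balls of radius $\eta$.

Let $\Phi$ be $G$ or a map formed by $t-1$ of its components. Let $\lambda\le1$ and $\eta=c_0\lambda^2$, with $c_0$ chosen in Step 3. Where $J\le2\lambda$, the product of the first $t-1$ singular values of $D\Phi$ is $O(\lambda)$. Replace each by its maximum with $\lambda$ and round up to a power of two. This produces $O\{\log^{t-1}(2/\lambda)\}$ vectors, each with product $O(\lambda)$.

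If also $\operatorname{rank}D\Phi\le t-1$, the sum (8) ends at $i=t-1$. That term is $O(\lambda^{1/2+1/(2d)}\eta^{1-t})$, since $d-t+1\le d-1$. The earlier terms are $O(\lambda^{3/2}\eta^{1-t})$. Absorbing the logarithm, we find that $\Phi(\{J\le2\lambda,\ \operatorname{rank}D\Phi\le t-1\})$ meets at most
$$
C\lambda^{1/2+1/(4d)}\eta^{1-t} \tag{9}
$$
cubes of a grid of side $\eta$.

Let $\lambda_*$ be the smallest power of two with $c_0\lambda_*^2\ge4\delta$. Applying (9) with $\Phi=G$ and $\lambda=\lambda_*$ gives the required cover for the critical points with $J\le\lambda_*$.

*Step 3: local coordinates.* Fix a power of two $\lambda\in[\lambda_*,1]$ and consider points with $\lambda<J\le2\lambda$. There are finitely many choices for the largest minor. After permuting coordinates, write $z=(u,v)$ with $u\in\mathbb R^{t-1}$ and $G=(G',G_t)$, so that this minor is $\det D_uG'$. Put
$$
\Omega=\{J\le4\lambda,\ |\det D_uG'|\ge\lambda/4\}.
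$$
On $\Omega$, we have $\|(D_uG')^{-1}\|\lesssim1/\lambda$. The inverse function theorem gives constants $c_1,c_2>0$ with the following property. For $z=(u,v)\in\Omega$ and $|w-G'(z)|_\infty\le c_2\lambda^2$, there is a unique point $\Psi(z,w)=(u',v)$ with $|u'-u|\le c_1\lambda$ and $G'(u',v)=w$. The map $\Psi$ is continuous, and its values satisfy $J\le5\lambda$ and $|\det D_uG'|\ge\lambda/8$.

By Cramer's rule, each partial derivative of $w\mapsto G_t(\Psi(z,w))$ is, up to sign, a minor of order $t-1$ divided by $\det D_uG'$. It is therefore bounded by $40$. Take $c_0=c_2/10$.

*Step 4: joining the local coordinates.* Divide $[0,1]^d$ into $O(\lambda^{-1/2})$ closed cubes $W$ whose side is a small multiple of $\lambda^{1/(2d)}$. On each, the Taylor polynomial $\Theta=(\Theta',\Theta_t)$ of $G$ of degree $4d-1$ is within $\eta$ of $G$. The corresponding minors of order $t-1$ differ by at most $\lambda/4$.

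Let $U$ be a closed cube of the $\eta$-grid in $\mathbb R^{t-1}$, and let $3U$ be its concentric triple. Define $\Sigma\subset W$ by requiring that $\Theta'\in3U$, that $|\det D_u\Theta'|\ge\lambda/2$, and that all minors of $D\Theta$ of order $t-1$ are at most $3\lambda$ in absolute value. Then $\Sigma$ contains every point under consideration in $W\cap(G')^{-1}(U)$. Moreover, $\Sigma\subset\Omega$, and $\Psi$ is defined on $\Sigma\times3U$.

The compact set $\Sigma$ is semialgebraic, and the number and degrees of its defining polynomials are bounded. It therefore has $O(1)$ connected components, each path connected (Bochnak, Coste and Roy, 1998). For a component $\Sigma_0$, set
$$
\phi_-(w)=\min_{z\in\Sigma_0}G_t(\Psi(z,w)),\qquad
\phi_+(w)=\max_{z\in\Sigma_0}G_t(\Psi(z,w)).
$$
These functions are Lipschitz on $3U$, with a constant independent of $\lambda$.

Let $z\in\Sigma_0$ and $G(z)=(w,y_t)$ with $w\in U$. Since $\Psi(z,w)=z$, we have $\phi_-(w)\le y_t\le\phi_+(w)$. Suppose that both gaps exceed $4(1+40t)\delta$. Let $\zeta:[-1,1]\to\Sigma_0$ be a path from a minimizer to a maximizer at $w$. Since $4\delta\le\eta$, the map
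$$
\sigma(\omega,r)=\Psi\{\zeta(r),w+4\delta\omega\},\qquad(\omega,r)\in[-1,1]^{t-1}\times[-1,1],
$$
is well defined and shows that $G(z)$ is $2\delta$-stable.

The remaining values lie within $O(\delta)$ of the two graphs, so they are covered by $O\{(\eta/\delta)^{t-1}\}$ cubes of side $\delta$. The number of relevant $U$ is bounded by (9) with $\Phi=G'$. Summing over $U$ and $W$ gives $O(\lambda^{1/(4d)}\delta^{1-t})$ cubes. This is summable over the powers of two $\lambda\le1$. ∎

## 4 A sampling inequality for smooth indices

Let $\mathcal C$ be the class of functions $g\circ G$ with $G:[0,1]^d\to[0,1]^t$ and with the smoothness and radius used in (3). It contains every section $f(x,\cdot)$ of the smooth index model.

**Theorem 2 (Sampling inequality).** *Fix $a>0$ and $f_0\in\mathcal C$. With probability at least $1-n^{-\kappa_a}$, every $f\in\mathcal C$ satisfies*
$$
P|f-f_0|^a\le C\,P_n|f-f_0|^a+Cn^{-\kappa_a}(\log n)^{\kappa_a+1}.
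$$

A direct entropy bound pays for every cell in a piecewise polynomial approximation of $g$. We show that the remainder need only account for the cells that meet the exceptional set of Theorem 1. On any other cell, all polynomials that fit $f_0$ can be replaced by a single one.

*Proof.* Let $B_j$ be deterministic sets with weights $w_j$ satisfying $\sum_je^{-w_j}\le1$. The Chernoff bound $\mathbb P\{P_n(B)<P(B)/2\}\le e^{-nP(B)/8}$ shows that, with probability at least $1-e^{-u}$,
$$
P(B_j)\le2P_n(B_j)+8(w_j+u)/n\quad\text{for all }j. \tag{10}
$$
We apply (10) a total of $O(\log n)$ times, with $u=(\kappa_a+1)\log n$.

We also use the Remez inequality (Brudnyi and Ganzburg, 1973). If $Q$ is a cube and $E\subset Q$ has $|E|\ge|Q|/2$, then $\sup_Q|r|\le C\sup_E|r|$ for all polynomials $r$ of a given degree.

Put $p=C_1(\log n)/n$, where $C_1,C_2\ge1$ are chosen below. Consider powers of two $h\le1$ with $h^s\ge C_2p$, and put $\varepsilon=h^\beta$. Call $h$ *coarse* if $h^d\ge C_2p$ and *fine* otherwise. Fine scales occur only if $t<d$. For these, define $\delta\in[h,1]$ by
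$$
\delta^{d-t}h^t=C_2p .
$$
We prove that, for a constant $A'$ and all $f\in\mathcal C$,
$$
P\{|f-f_0|>A'\varepsilon\}\le8P_n\{|f-f_0|>\varepsilon\}+
\begin{cases}0,&h\text{ coarse},\\ Cp\,\delta h^{-t},&h\text{ fine}.\end{cases} \tag{11}
$$

*Step 1: approximation at a fine scale.* Choose a uniform $h^{\beta\vee1}$-net $\mathcal N$ within the class of inner maps. The assumption on $\gamma$ gives
$$
V=\log\#\mathcal N\lesssim h^{-1/(3d)}.
$$
Partition $[0,1]^t$ into cells $Q$ of side $h$. Taylor expansion and rounding give a fixed set of at most $n^C$ polynomials of degree less than $\beta$ with the following property. For each $f$, there are $G\in\mathcal N$ and polynomials $r_Q$ from this set such that
$$
|f-r_Q\circ G|\le A_0\varepsilon\quad\text{on }G^{-1}(Q).
$$

Discard the cells that miss the image of $G$. Call a remaining cell *regular* if
$$
P\{G\in E\}\ge4p|E|/|Q|\quad\text{for all Borel }E\subset Q.
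$$
If $C_2$ is large enough, Theorem 1 shows that every cell containing a value of $G$ outside $\mathcal B_\delta$ is regular. The number $M$ of irregular cells is therefore $O(\delta h^{-t})$.

*Step 2: reduction to one polynomial.* Put $A_1=A_0+1$. Call a polynomial $r$ from the fixed set *compatible* with a regular cell $Q$ if
$$
P\{G\in Q,\ |r\circ G-f_0|>A_1\varepsilon\}<p .
$$
If $r$ and $r'$ are compatible, the set $E=\{y\in Q:|r(y)-r'(y)|>2A_1\varepsilon\}$ satisfies $P\{G\in E\}<2p$. Thus $|E|<|Q|/2$, and the Remez inequality gives $|r-r'|\le A_2\varepsilon$ on $Q$. Fix one compatible polynomial $r^*_{G,Q}$ whenever one exists. This choice does not depend on the sample or on $f$.

Given $f$, *flag* each irregular cell and each of the $k$ regular cells on which $r_Q$ is not compatible. Let $B_f$ be the union of the sets
$$
\{G\in Q,\ |r_Q\circ G-f_0|>A_1\varepsilon\}\quad\text{for flagged }Q,
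$$
$$
\{G\in Q,\ |r^*_{G,Q}\circ G-f_0|>(A_1+A_2)\varepsilon\}\quad\text{for unflagged }Q.
$$
With $A=A_0+A_1+2A_2$, we have
$$
\{|f-f_0|>A\varepsilon\}\subset B_f\subset\{|f-f_0|>\varepsilon\},\qquad P(B_f)\ge kp .
$$

The set $B_f$ is determined by $G$ and the list of flagged cells with their polynomials. There are at most $n^{Cl}$ lists of length $l$. Applying (10) with weights $V+(C+1)(l+1)\log n$ gives
$$
P(B_f)\le2P_n(B_f)+\frac{8V}{n}+C_3(k+M+1)\frac{\log n}{n}. \tag{12}
$$
Since $h\ge1/n$, the constant $C_3\ge1$ does not depend on $C_1$ or $C_2$. Take $C_1=4C_3$. The term containing $k$ is then at most $P(B_f)/4$, so
$$
P\{|f-f_0|>A\varepsilon\}\le4P_n\{|f-f_0|>\varepsilon\}+Cp(V+\delta h^{-t}). \tag{13}
$$
This proves (11) whenever $\delta h^{-t}\ge h^{-1/(3d)}$. In particular, it covers every fine scale when $t\ge2$.

*Step 3: coarse scales.* All members of $\mathcal C$ lie in a fixed Hölder ball of smoothness $\beta$ on $[0,1]^d$. Repeat the construction with the identity as the only inner map and with cells in $[0,1]^d$. Every cell is regular when $C_2$ is large, so $V=M=0$.

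Use the rounded Taylor polynomial of $f_0$ as $r^*_{G,Q}$. Then $B_f$ is empty if $k=0$. If $k\ge1$, the last term of (12) is at most $kp/2\le P(B_f)/2$. This proves (11) at coarse scales.

*Step 4: the remaining scales for a single index.* Suppose that $t=1$, that $h$ is fine, and that $\delta/h<h^{-1/(3d)}$. Then $\delta\le\sqrt h$. Since $C_2p=\delta^{d-1}h$, the last term of (13) is $O(h^{d-1/3})$.

Let $D$ be one of the $2^d$ corner cubes of side $\sqrt h$. Taylor approximation gives a net of the inner maps restricted to $D$, of radius $O(h^{\beta\vee1})$, with $V\lesssim\log n$. Each image $G(D)$ is an interval, so Lemma 2 gives $M\lesssim\delta/h$. Steps 1 and 2, with all sets intersected with $D$, therefore give the remainder $Cp\delta/h$. Summing over the corners proves (11) if $\{|f-f_0|>A'\varepsilon\}$ lies within the corner cubes.

Otherwise, take a point $z$ of this set outside the corner cubes. We claim that, for sufficiently large $A'$,
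$$
P\{|f-f_0|>A\varepsilon\}\gtrsim h^{d-1/2}. \tag{14}
$$
The last term of (13) can then be absorbed into its left side, which proves (11).

To prove (14), write $f=g\circ G$ and $f_0=g^0\circ G^0$. We may assume that $z_1\in[\sqrt h,1-\sqrt h]$ and, after reflection, that $z_2\le1/2$. The half-plane $\mathbb Re_1+[0,\infty)e_2$ contains unit vectors $u\perp\nabla G(z)$ and $v\perp\nabla G^0(z)$.

On a segment parallel to $u$ within distance $\sqrt h$ of $z$, the index $G$ varies by $O(h)$. Taylor expansion of $g$ and $G$ shows that $f$ is within $O(\varepsilon)$ of a polynomial of degree less than $l=\lceil\beta\rceil\lceil\gamma\rceil$ on this segment. The same holds for $f_0$ in direction $v$. Hence the mixed forward difference satisfies
$$
\Delta_{\theta u}^l\Delta_{\theta'v}^l(f-f_0)(z')=O(\varepsilon) \tag{15}
$$
for $z'$ in the $h$-cell containing $z$ and $0\le\theta,\theta'\le\sqrt h/(4l)$. All points involved lie in $[0,1]^d$.

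Choose $z',\theta,\theta'$ independently and uniformly. By Taylor approximation and the Remez inequality, $|f-f_0|(z')\ge cA'\varepsilon$ with probability at least $1/2$. On this event, for large $A'$, (15) forces $|f-f_0|>A\varepsilon$ at one of the points
$$
z'+i\theta u+j\theta'v,\qquad 0\le i,j\le l,\quad(i,j)\ne(0,0).
$$
Each of these points has density $O(h^{-d}\cdot h/\sqrt h)$, as is seen by integrating over $z'$ and a step with nonzero coefficient. This proves (14).

*Step 5: summation.* Multiply (11) by $h^{a\beta}$ and sum over the scales. Errors below the smallest threshold contribute $O(p^{a\beta/s})$, and the functions are uniformly bounded. Thus
$$
P|f-f_0|^a\lesssim P_n|f-f_0|^a+p^{a\beta/s}+\sum_{h\ \mathrm{fine}}p\,\delta\,h^{a\beta-t}.
$$
For fixed $p$, the summand is a constant times a power of $h$, so it is largest at an end of the range. At $h\asymp p^{1/t}$, we have $\delta\asymp1$, and it is of order $p^{a\beta/t}$. At $h\asymp p^{1/d}$, we have $\delta\asymp h$, and it is of order $p^{1+(a\beta-t+1)/d}$. There are $O(\log n)$ terms. ∎

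## 5 Convergence rates

### 5.1 General compositions

In the following statements, terms containing a negative power of $m$ are zero when $m=\infty$.

**Theorem 3 (Convergence rate for general compositions).** *For $a\in\{1,2\}$ and $1\le m\le\infty$, the estimator of Section 2.3 satisfies*
$$
\sup_{S_0\in\mathcal S_a}\mathbb E\widetilde H^2(\widehat S,S_0)
\lesssim(nm)^{-a/(a+\tau)}+(n^{-a/\tau_z}+n^{-1})\log^2n .
$$
*This bound holds for every covariate distribution.*

For $a=1$, the first term is the minimax rate of Yara and Terada (2026), with total exposure in place of sample size. The other terms measure the cost of prediction at new covariates.

*Proof.* Fix $x$. We first bound the uniform entropy of the sections $f(x,\cdot)$. Approximate each component of $g_i$ by rounded Taylor polynomials on cells of side $h_i\asymp\varepsilon^{1/\beta_i^*}$, truncated to its range. The resulting composition has error $O(\varepsilon)$.

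The input to layer $i$ is perturbed by $O(\varepsilon^{1/(\beta_q\wedge1)})=O(h_i)$, and the true input is Lipschitz in $z$. Hence only $O(h_i^{-(t_i\wedge d)})$ cells are visited. Each visited cell and its polynomial can be specified with $O\{\log(2/\varepsilon)\}$ bits. The sections therefore have entropy $O\{\varepsilon^{-\tau_z}\log(2/\varepsilon)\}$. By (2), the functions $\sqrt{S(x\mid\cdot)}$ have entropy $O\{\varepsilon^{-2\tau_z/a}\log(2/\varepsilon)\}$.

For each power of two $\varepsilon\in[1/n,1]$, apply (10) to the sets $\{|\phi-\sqrt{S_0}|>2\varepsilon\}$, where $\phi$ ranges over an $\varepsilon$-net. With probability at least $1-1/n$, for all these $\varepsilon$ and all $S\in\mathcal S_a$,
$$
P\{|\sqrt S-\sqrt{S_0}|>3\varepsilon\}
\le2P_n\{|\sqrt S-\sqrt{S_0}|>\varepsilon\}
+C\log n\,\min\{1,\varepsilon^{-2\tau_z/a}/n\}.
$$
Multiply by $\varepsilon^2$ and sum, using
$$
\varepsilon^2\min\{1,\varepsilon^{-2\tau_z/a}/n\}\le n^{-a/\tau_z}+n^{-1}.
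$$
Take $S=\widehat S$, take expectations, and integrate over $x$. The exceptional event for each $x$ contributes $O(1/n)$, because the loss is bounded. Lemma 1 completes the proof for finite $m$. For $m=\infty$, the empirical loss is at most $e^{-n}$. ∎

### 5.2 Intensities with smooth indices

**Theorem 4 (Convergence rate for smooth indices).** *In the model (3), for every $1\le m\le\infty$,*
$$
\sup_{S_0\in\mathcal S_2}\mathbb E\widetilde H^2(\widehat S,S_0)
\lesssim(nm)^{-2\beta/(2\beta+t)}+n^{-\kappa_2}(\log n)^{\kappa_2+1}.
$$
*For $m=\infty$, the maximal risk over $\mathcal S_1$ is $O\{n^{-\kappa_1}(\log n)^{\kappa_1+1}\}$.*

*Proof.* Apply Theorem 2 to $f_0(x,\cdot)$ for each $x$, take expectations, and integrate. By (2) and boundedness,
$$
\mathbb E\widetilde H^2(\widehat S,S_0)
\lesssim\mathbb E\int P_n|\widehat f(x,\cdot)-f_0(x,\cdot)|^a\,dx+n^{-\kappa_a}(\log n)^{\kappa_a+1}.
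$$
For $a=2$ and finite $m$, the first term is $2\mathbb EH_n^2(\widehat S,S_0)$, and Lemma 1 applies. For $m=\infty$, it is at most $e^{-n}$. ∎

### 5.3 Minimax optimality

**Theorem 5 (Minimax lower bound).** *For $a\in\{1,2\}$ and $1\le m\le\infty$,*
$$
R_{n,m}(\mathcal S_a)\gtrsim(nm)^{-a/(a+\tau)}+n^{-a/\tau_z}. \tag{16}
$$
*If $t_0\ge d$, then for every $i\ge1$ with $t_i<d$,*
$$
R_{n,m}(\mathcal S_a)\gtrsim n^{-1-(a\beta_i^*-t_i+1)/d}. \tag{17}
$$
*In particular, both rates in Theorem 4 are minimax optimal up to logarithmic factors.*

*Proof.* Let $\varphi_1,\dots,\varphi_N$ be nonnegative functions that are positive on disjoint sets, with $\iint\varphi_j^a\,dx\,dP\asymp\Delta$. Consider
$$
S_\omega=\Bigl(a-1+\sum_j\omega_j\varphi_j\Bigr)^a,\qquad\omega\in\{0,1\}^N.
$$
Changing $\omega_j$ changes the square root of the intensity by $\varphi_j^{a/2}$. Suppose that $P\{z:\varphi_j(\cdot,z)\not\equiv0\}\lesssim\rho$ for every $j$. The squared Hellinger distance between the two corresponding laws of $(Z,X)$ is then
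$$
\mathbb E\{1-\exp(-mH_Z^2)\}\lesssim\min\{m\Delta,\rho\}. \tag{18}
$$
The bound by $\rho$ also holds for $m=\infty$. If (18) is $O(1/n)$, Assouad's lemma (Tsybakov, 2009, Section 2.7) gives risk at least $cN\Delta$.

We construct the $\varphi_j$ in one layer, as in Schmidt-Hieber (2020). The layers before layer $i$ transmit a vector of $l\le t_i$ indices. Layer $i$ places translates of a rescaled smooth bump, of height $h^{\beta_i}$, on selected cells of side $h$ in $[0,1]^l$. If $i<q$, the later inner layers transmit their sum and the last applies $u\mapsto a-1+u^{\beta_q\wedge1}$. If $i=q$, we simply add $a-1$. The resulting perturbations have height $h^{\beta_i^*}$, and $S_\omega\in\mathcal S_a$. We make three choices.

First, use $t_i$ input coordinates and all cells. Then $N\asymp h^{-t_i}$ and $\Delta\asymp h^{a\beta_i^*+t_i}$. Taking $\Delta\asymp1/(nm)$ and maximizing over $i$ gives the first term of (16).

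Second, use $l=t_i\wedge d$ coordinates of $z$ and all cells. Then $\rho\asymp h^l$ and $N\Delta\asymp h^{a\beta_i^*}$. Taking $h\asymp n^{-1/l}$ gives the second term.

Third, let the first layer compute (7) with $t=t_i$, and use only the cells whose last coordinate lies in $[0,h]$. The preimage of each cell is the product of a cube and a simplex, both of size of order $h$. Hence
$$
N\asymp h^{1-t_i},\qquad\rho\asymp h^d,\qquad\Delta\asymp h^{a\beta_i^*+d}.
$$
Taking $h\asymp n^{-1/d}$ gives (17). ∎

Theorem 3 is therefore optimal up to logarithmic factors whenever the right side of (16) is at least $1/n$. This includes every exposure when $\tau_z\ge a$. In the worst case over all positive covariate densities, it is always optimal in this sense: one fixed bump on a set of covariate probability $1/n$ supplies the term $1/n$.

In the model (3), each construction uses a known linear index. Thus unknown nonlinear indices cost at most a logarithmic factor more than the least favorable known linear ones.

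The results also determine the number of conditions needed for $\mathcal S_2$ in this model. With total exposure $T=nm$, the rate $T^{-2\beta/(2\beta+t)}$ requires
$$
n\gtrsim T^{2\beta/\{\kappa_2(2\beta+t)\}},
$$
and this number suffices up to logarithmic factors. For a single index and $\beta=2$, the target rate is $T^{-4/5}$ in every dimension. The required number of conditions is $T^{1/5}$ for $d=1$ and $T^{2/5}$ for $d=4$. Its exponent tends to $4/5$ as $d$ increases.

### 5.4 Sequential designs and zeros of the intensity

The bound (17) uses random covariates and the boundary of the cube. Part (i) below shows that some dependence on $d$ persists without either feature. Part (ii) explains why Theorem 4 treats $\mathcal S_1$ separately.

**Proposition 1.** *Consider the model (3).*

*(i) If each $Z_i$ may be chosen using the earlier observations, with the loss still averaged under $P$, the minimax risk over $\mathcal S_a$ is at least $cn^{-1-2a\beta/d}$ for all $m\le\infty$.*

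*(ii) Under the random design (1), $R_{n,m}(\mathcal S_1)\gtrsim(n^2m)^{-3/4}$.*

*Proof.* For (i), take $h=cn^{-2/d}$ so that the cube contains $2n$ disjoint balls of radius $\sqrt{dh}$, with centers $b_j$. Let $\psi\ge0$ be smooth, equal to one near zero, and zero on $[1,\infty)$. The functions
$$
f_j(x,z)=a-1+h^\beta\psi\{|z-b_j|^2/(dh)\}
$$
belong to the model. Under the constant function $a-1$, any design misses some fixed ball $j$ with probability at least $1/2$. The laws of the data under $a-1$ and $f_j$ agree on this event. The two-point bound gives risk at least $ch^{a\beta+d/2}$.

For (ii), compare $z_1^2$ and $z_1^2+\varepsilon$, where $\varepsilon=1/(n\sqrt m)$. Their squared distance $\widetilde H^2$ is at least $c\varepsilon^{3/2}$. The left side of (18) is at most
$$
\int\min\{1,m\varepsilon^2/z_1^2\}\,dP(z)\lesssim\varepsilon\sqrt m=1/n .
$$
The two-point bound applies again. ∎

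Choose $m$ so that $(nm)^{-\beta/(\beta+t)}=n^{-\kappa_1}$. The bound in (ii) then has exponent $\frac34\{1+\kappa_1(1+t/\beta)\}$, which is less than $\kappa_1$ for large $\beta$. For $\mathcal S_1$, the risk can therefore exceed the sum of the total-exposure rate and the noiseless rate by a power of $n$.

## 6 Discussion

We have determined the minimax risk, up to logarithmic factors and for every exposure, when the square root of the intensity follows a smooth index model. For general compositions, the component dimensions govern the rate down to the level $1/n$. Beyond that level, rarely visited index values can dominate the error, and repeated presentations cannot compensate for them.

Three questions remain open here. First, for covariate densities bounded below, we do not identify the exact exponent below $1/n$ when the inner layers have low smoothness; the condition on $\gamma$ is sufficient and has not been optimized. Second, Proposition 1 shows that $\mathcal S_1$ can have further regimes at intermediate exposures, but does not determine them. Third, the upper bounds concern likelihood maximization over a net of the intensity class. They do not establish the same rates for maximization over an unrestricted network class, or for an efficient algorithm.
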